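# Universality of Time-Constrained Temporal Logic Control for Linear Systems on Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least time in which a multi-affine control system with rational data can satisfy one fixed co-safe formula over four rectangles: from a start region, visit a waypoint and then a goal, while avoiding an obstacle. The *weak* time allows trajectories to touch boundaries. The *robust* time requires some positive clearance. We characterize these two functions up to auxiliary state variables. Let $f\le g$ be functions from $[0,1]^d$ to $(0,\infty]$. There is an instance whose weak and robust times are $s+f(z)$ and $s+g(z)$, at every point $(z,s,\eta)$ of a start cube of higher dimension, if and only if $f$ is lower semicomputable and $g$ is upper semicomputable. Linear dynamics always suffice. It follows that the largest set of initial states meeting a deadline can have noncomputable volume, even in the robust sense. For one fixed linear system of large dimension, no terminating algorithm distinguishes start rectangles from which every state meets the deadline robustly from those from which no state ever satisfies the formula.

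## 1. Introduction

Temporal logic is now a standard language for control specifications. The usual way to enforce a formula is to build a finite abstraction of the plant and solve a game on its product with an automaton (Kloetzer and Belta (2008)). Weighted abstractions also give upper bounds on the time needed (Mazo and Tabuada (2011)). These methods are sound but conservative, and refinement is used to reduce the loss.

We work with multi-affine systems on rectangles, for which controllers can be designed from inequalities at the vertices (Belta and Habets (2006)). Aydin Gol and Belta (2012) added exit time estimates to these controllers. They obtained a set $\mathbb X_0$ of initial states from which a syntactically co-safe LTL formula is satisfied before a deadline, and they enlarged its volume by a randomized refinement of the partition. Their work leaves two questions. What does the best possible $\mathbb X_0$ look like? Can any procedure know when it has come close to it?

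This paper answers both questions when the dimension is unrestricted. We fix a formula with one waypoint, one goal and one obstacle, and consider the optimal time with and without boundary contact. For rational data, the first is computable from below and the second from above. Our main result (Thm. 1) is a converse. Every ordered pair of positive functions with these properties is realized exactly by a linear system with auxiliary state variables, up to an additive countdown coordinate. The identity holds on the whole start rectangle. There are three main consequences.

- Every positive computable function is realized in this sense by an instance in which boundary contact makes no difference.
- Up to a product with a cube, the states that meet a deadline robustly can form any effectively open set.
- No terminating algorithm approximates the winning fraction of the start rectangle with error less than $1/2$. This holds for one fixed linear system and for every boundary convention between the weak and the robust one.

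The construction has three steps. We first encode the two functions in the sign of a series generated by a piecewise affine contraction. We then let two double integrators sum this series in bounded time, under constraints that make every inaccuracy work against the controller. Finally, we replace these constraints by rectangles, again with one-sided errors. Several ingredients are borrowed. Piecewise affine simulation of Turing machines is due to Moore (1990) and Koiran et al. (1994). Alternation between two registers is used by Branicky (1995), and geometrically shrinking steps by Asarin and Maler (1998). The one-sided estimates of the last step are those of interval observers (Gouzé et al. (2000)).

The closest negative results concern hybrid automata. Brihaye et al. (2011) proved that time-bounded reachability is undecidable when rates of both signs are allowed. Henzinger and Raskin (2000) proved undecidability under a robust semantics, without a time bound. For linear systems without state constraints, Fijalkow et al. (2019) obtained undecidability in discrete time with nonconvex input sets, and Dantam and Pouly (2021) obtained decidable cases and hardness results in continuous time. Reachability among closed polytopic obstacles is decidable for constant-rate systems (Krishna et al. (2017)). The recent undecidability theorems of Korda (2026) and Löfberg (2026) concern stability, and hence an infinite horizon. Łojasiewicz and Sussmann (1985) showed that optimal cost functions need not be subanalytic. None of these works characterizes the functions that occur.

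On the positive side, bounded problems can be decided up to a *prescribed* margin (Gao et al. (2012); Liu (2017)), and abstractions can converge to the value function (Reissig and Rungger (2019)). Our results mark the limit of such guarantees. Even for linear dynamics and a fixed deadline, the margin that a robustly solvable instance needs has no computable lower bound.

Sec. 2 collects definitions and Sec. 3 states the problem. Sec. 4 solves an auxiliary problem with piecewise affine constraints. Sec. 5 transfers the solution to rectangles and proves the main theorem. Sec. 6 gives the consequences for refinement, Sec. 7 contains examples, and Sec. 8 concludes.

## 2. Preliminaries

### 2.1 Effective sets and semicomputable functions

**Definition 1.** A subset of $[0,1]^d$ is *effectively open* if it is the intersection of $[0,1]^d$ with the union of a computable sequence of open boxes with rational corners. Empty boxes are allowed. The complement in $[0,1]^d$ of such a set is *effectively closed*.

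**Definition 2.** A function $f:[0,1]^d\to(0,\infty]$ is *lower semicomputable* if the sets $\{f>\rho\}$ are effectively open, uniformly in $\rho\in\mathbb Q$. It is *upper semicomputable* if the same holds for the sets $\{f<\rho\}$.

The same definitions apply on any rational rectangle. A finite function with both properties is *computable* in the usual sense (Weihrauch (2000)).

We use the decidability of the first-order theory of the real field (Tarski (1951)) and two facts from Soare (1987). First, there are disjoint computably enumerable sets $\mathcal A_0,\mathcal A_1\subset\mathbb N$ that are *inseparable*: no decidable set contains $\mathcal A_1$ and misses $\mathcal A_0$. Second, finiteness of the $n$-th computably enumerable set is a $\Sigma^0_2$-complete property of $n$.

### 2.2 Rectangles and piecewise affine functions

A *rectangle* is a product of compact intervals of positive length. A polynomial map is *multi-affine* if it has degree at most one in each variable. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise.

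**Definition 3.** A function is *piecewise affine* (PA) if it is obtained from affine functions with rational coefficients by finitely many maxima, minima, sums and rational multiples. A map is PA if its components are.

PA functions are Lipschitz. By the distributive laws, each of them is a finite maximum of finite minima of rational affine functions.

## 3. Problem formulation

An *instance* consists of a control system and four regions. The system is
$$\dot x=h(x)+Bu,\qquad x\in X\subset\mathbb R^N,\quad u\in U, \tag{1}$$
where $h$ is multi-affine, $X$ is a rectangle, $U$ is a nonempty compact convex polytope, and inputs are measurable. The regions are rectangles $S,W,G,O\subset X$ with pairwise disjoint interiors, called start, waypoint, goal and obstacle. The rectangle $S$ lies in $\operatorname{int}X$ and is disjoint from the other three. All data are rational. We call the instance *linear* if $h(x)=Ax$ and $U$ is a rectangle.

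The specification is always the syntactically co-safe formula
$$\Phi=\pi_S\wedge\Big(\neg\pi_O\ \mathcal U\ \big(\pi_W\wedge(\neg\pi_O\ \mathcal U\ \pi_G)\big)\Big),$$
where $\pi_R$ holds in the region $R$ and $\mathcal U$ is the until operator.

**Definition 4.** Let $x:[0,\tau]\to X$ be a trajectory of (1) with $x(0)\in S$.

- It satisfies $\Phi$ *weakly* if it stays in $\operatorname{cl}(X\setminus O)$, is in $W$ at some time $t_W\le\tau$, and ends in $G$.
- It satisfies $\Phi$ *robustly* if it stays in $(\operatorname{int}X)\setminus O$, is in $\operatorname{int}W$ at some time $t_W\le\tau$, and ends in $\operatorname{int}G$.

For $x_0\in S$, the *weak time* $T_{\rm w}(x_0)$ and the *robust time* $T_{\rm r}(x_0)$ are the infima of $\tau$ over such trajectories from $x_0$, with $\inf\emptyset=\infty$.

A robustly satisfying trajectory has *clearance* $\epsilon$ if the closed $\epsilon$-balls about the points in question lie in the three open sets of the definition. By compactness it has some positive clearance, so its input tolerates small errors in the initial state, the dynamics and the regions. For a deadline $T$, put
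$$\mathbb X_0^{\rm r}(T)=\{x\in S: T_{\rm r}(x)<T\}\ \subseteq\ \mathbb X_0^{\rm w}(T)=\{x\in S:T_{\rm w}(x)<T\}.$$

**Remark 1.** By a *convention* we mean a notion of satisfaction that is implied by robust satisfaction and implies weak satisfaction. One example is to count a region as visited when a positive amount of time is spent in it, as Aydin Gol and Belta (2012) do. Under every convention the optimal time lies between $T_{\rm w}$ and $T_{\rm r}$. Closed-loop trajectories are trajectories of (1), so our lower bounds apply to all feedback strategies.

**Problem 1.** Determine which pairs of functions arise as $(T_{\rm w},T_{\rm r})$, and whether the largest set of initial states meeting a deadline can be approximated by a terminating algorithm.

We approach Prob. 1 by prescribing two functions of a vector $z$ of constant state variables. The controller reads $z$, announces an arrival time, and must justify the announcement by a computation. A justification that needs the whole infinite computation is possible only with boundary contact. One that needs finitely many steps can be given with positive clearance.

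## 4. Reachability Problems with Piecewise Affine Constraints

Throughout this section $d\ge1$, and $\hat f\le\hat g$ are functions from $[0,1]^d$ to $[1,\infty]$, with $\hat f$ lower and $\hat g$ upper semicomputable. We begin with the discrete part of the construction.

**Proposition 1.** Let $P_+,P_-\subseteq[0,1]^{d+1}$ be disjoint effectively open sets. There are positively homogeneous PA maps $F:\mathbb R^k\to\mathbb R^k$ and $\ell:\mathbb R^k\to\mathbb R$, both $\frac14$-Lipschitz, and a rational vector $c$, such that the function
$$\Lambda(y)=\sum_{n\ge0}\ell(F^n(y))$$
satisfies, for all $\zeta\in[0,1]^{d+1}$,
$$\Lambda(\zeta,c)>0\iff\zeta\in P_+,\qquad \Lambda(\zeta,c)<0\iff\zeta\in P_-.$$

**Proof:** Consider two real variables $(\alpha,\mu)$, initially $(0,1)$, and the following finite set of instructions.

- $\mathrm{ADD}(\varepsilon)$, for $\varepsilon\in\{-1,0,1\}^{d+2}$, replaces $\alpha$ by $(\alpha+\varepsilon\cdot(1,\zeta))/2$.
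- $\mathrm{MIN}$ replaces $(\alpha,\mu)$ by $(0,\max(0,\min(\mu,\alpha)))$.
- $\mathrm{EMIT}_\pm$ outputs $\pm\mu$ and resets $\mu$ to $1$.
- $\mathrm{IDLE}$ changes nothing.

Instructions other than $\mathrm{EMIT}_\pm$ output $0$. The bounds $|\alpha|\le d+2$ and $0\le\mu\le1$ are preserved.

A rational open box is defined by finitely many inequalities $b\cdot(1,\zeta)>0$ with integer vectors $b$. Write $b=\sum_{j<L}2^j\varepsilon_j$. Starting from $\alpha=0$, the instructions $\mathrm{ADD}(\varepsilon_0),\dots,\mathrm{ADD}(\varepsilon_{L-1})$ give $\alpha=2^{-L}b\cdot(1,\zeta)$. If each inequality is treated in this way and followed by $\mathrm{MIN}$, then $\mu>0$ exactly when $\zeta$ is in the box. We then issue $\mathrm{EMIT}_+$ for a box of $P_+$ and $\mathrm{EMIT}_-$ for a box of $P_-$.

Interleaving the boxes of the two sets gives a computable sequence of instructions that does not depend on $\zeta$. A positive output occurs exactly when $\zeta\in P_+$, and a negative output exactly when $\zeta\in P_-$. No $\zeta$ produces both.

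Take a nonhalting Turing machine on the alphabet $\{0,1\}$, started on the zero tape, whose states are labelled by instructions and whose run spells this sequence with $\mathrm{IDLE}$s inserted. Encode its state by an integer $q$. Encode its tape $(b_j)_{j\in\mathbb Z}$, with the head at $0$, by
$$\sigma_L=\sum_{j\ge1}2b_{-j}3^{-j},\qquad \sigma_R=\sum_{j\ge0}2b_j3^{-j-1}.$$
Once we know $q$ and which of $[0,\frac13]$, $[\frac23,1]$ contains each of $\sigma_L,\sigma_R$, a step of the machine is a rational affine map.

Hence the update of $(\zeta,q,\sigma_L,\sigma_R,\alpha,\mu)$ and the output are given by PA formulas $\Psi_\nu$ on finitely many disjoint compact boxes $\Omega_\nu$, each degenerate in $q$. For a large integer $K_0$, the componentwise maximum
$$\max_\nu\big(\Psi_\nu-K_0\operatorname{dist}(\cdot,\Omega_\nu)\mathbf 1\big)$$
is PA and agrees with $\Psi_\nu$ on $\Omega_\nu$.

Write each component as a maximum of minima of affine functions. Multiply all constant terms by one new coordinate, which is mapped to itself and starts at $1$. This gives a positively homogeneous PA update $\Psi$ and output $\ell_0$. Let $(\zeta,c)$ be the initial configuration. Put $F=\kappa\Psi$ and $\ell=\kappa\ell_0$, where the rational $\kappa>0$ is small enough for the Lipschitz bounds. Then $\ell(F^n(\zeta,c))$ is $\kappa^{n+1}$ times the $n$-th output, and the claim follows. ∎

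The series converges geometrically, and
$$\Lambda(0)=0,\qquad|\Lambda(y)-\Lambda(y')|\le\|y-y'\|,\qquad\Lambda(y)=\ell(y)+\Lambda(F(y)). \tag{2}$$
We apply Prop. 1 to the following subsets of $[0,1]^d\times[0,1]$, with $e^{-\infty}=0$:
$$P_+=\{(z,\gamma):\gamma<e^{-\hat g(z)}\},\qquad P_-=\{(z,\gamma):\gamma>e^{-\hat f(z)}\}.$$
They are disjoint because $\hat f\le\hat g$. They are effectively open because they are the unions over $\rho\in\mathbb Q$ of $\{\hat g<\rho\}\times\{\gamma<e^{-\rho}\}$ and of $\{\hat f>\rho\}\times\{\gamma>e^{-\rho}\}$. Put $\psi(z,\gamma)=\Lambda(z,\gamma,c)$ for all real $\gamma$. For $z\in[0,1]^d$ and $\gamma\in[0,1]$,
$$\psi(z,\gamma)\ge0\iff\gamma\le e^{-\hat f(z)},\qquad\psi(z,\gamma)>0\iff\gamma<e^{-\hat g(z)}. \tag{3}$$

We now define a linear system with parameter $z\in[0,1]^d$. It has two *registers* $r_i=(a_i,y_i)\in\mathbb R\times\mathbb R^k$, $i=0,1$, and a scalar $\gamma$ that encodes the announced time:
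$$\dot\theta_j=-j\theta_j,\qquad\dot w_j=j(z-w_j)\quad(j=1,2),\qquad(\ddot\gamma,\ddot r_0,\ddot r_1)=v. \tag{4}$$
The input is $v$. The state $\xi$ consists of $\theta_j,w_j,\gamma,\dot\gamma,r_i,\dot r_i$. The initial state $\xi^0$ does not depend on $z$:
$$\theta_j=1,\quad w_j=0,\quad\gamma=\dot\gamma=0,\quad a_i=-3d,\quad\dot a_i=12d,\quad y_i=(0,0,c),\quad\dot y_i=0.$$
Put $\beta=1-4\theta_1+4\theta_2$ and $w=4(w_2-w_1)$. Along every trajectory from $\xi^0$,
$$\theta_1=e^{-t},\qquad\beta=(2e^{-t}-1)^2,\qquad w=(1-\beta)z. \tag{5}$$
Thus $\|w-z\|\le d\beta$, and both $\beta$ and $\dot\beta$ vanish at $t=\ln2$.

The following PA functions of $\xi$ describe holding a register, computing from it, and loading it:
$$\begin{aligned}
H_i&=-\dot a_i-\|\dot y_i\|-|\dot\gamma|,\\
C_i&=a_i+\ell(y_i)-a_{1-i}-\|y_{1-i}-F(y_i)\|,\\
L_i&=-a_i-\|y_i-(w,\gamma,c)\|-d\beta.
\end{aligned}$$
The path constraint and the terminal constraint are given by
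$$\begin{aligned}
\varphi&=\max\{\min(H_0,H_1),\ \min(H_0,C_0),\ \min(H_1,C_1),\ \min(L_0,L_1)\},\\
\chi&=\min\{H_0,\ H_1,\ a_0-\|y_0\|,\ \gamma-\theta_1,\ 1-\gamma\}.
\end{aligned}$$
Note that $\varphi(\xi^0)=2d$ and $\chi(\xi^0)<0$. We first bound the arrival time from below (Prop. 2), and then show that the bounds are tight (Prop. 3).

**Proposition 2.** Let $\xi$ be a trajectory of (4) from $\xi^0$, with bounded input, such that $\varphi(\xi(t))\ge0$ on $[0,\tau]$. If $\chi(\xi(\tau))\ge0$, then $\tau\ge\hat f(z)$. If $\chi(\xi(\tau))>0$, then $\tau>\hat g(z)$.

**Proof:** The functions
$$V_i=a_i+\Lambda(y_i)-\psi(z,\gamma),\qquad V=\max(0,V_0,V_1)$$
are Lipschitz in $t$. From (2) and (5) we obtain three implications.

(i) If $L_i\ge0$, then $V_i\le0$. Indeed, $\Lambda(y_i)-\psi(z,\gamma)\le\|y_i-(w,\gamma,c)\|+d\beta$.

(ii) If $C_i\ge0$, then $V_{1-i}\le V_i$. Indeed,
$$a_{1-i}+\Lambda(y_{1-i})\le a_{1-i}+\|y_{1-i}-F(y_i)\|+\Lambda(F(y_i))\le a_i+\Lambda(y_i).$$

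(iii) If $H_i\ge0$ at a time where $V_i$ is differentiable, then $\dot V_i\le\dot a_i+\|\dot y_i\|+|\dot\gamma|\le0$.

By (i), $V(0)=0$. Let $t\in(0,\tau)$ be a time at which $V,V_0,V_1$ are differentiable. If $V(t)=0$, then $V$ has a minimum at $t$ and $\dot V(t)=0$.

If $V(t)>0$, then by (i) the last of the four terms of $\varphi$ is negative, so one of the first three is nonnegative. In each case, using (ii) for the second and third, there is an $i$ with $H_i\ge0$ and $V(t)=V_i(t)$. The function $V-V_i$ has a minimum at $t$, so $\dot V(t)=\dot V_i(t)\le0$ by (iii).

Thus $\dot V\le0$ almost everywhere, and $V\equiv0$. At time $\tau$ this gives
$$\psi(z,\gamma)\ge a_0+\Lambda(y_0)\ge a_0-\|y_0\|\ge\chi.$$
If $\chi\ge0$, then $e^{-\tau}\le\gamma\le1$, and (3) yields $e^{-\tau}\le e^{-\hat f(z)}$. If $\chi>0$, it yields $e^{-\tau}<e^{-\hat g(z)}$. ∎

The proof places no restriction on how the trajectory switches among the four terms of $\varphi$.

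**Proposition 3.** There is an integer $K$ such that the following hold for every $z\in[0,1]^d$, with states and inputs of norm at most $K$.

(a) If $\tau=\hat f(z)<\infty$, some trajectory of (4) from $\xi^0$ has $\varphi\ge0$ on $[0,\tau]$ and $\chi\ge0$ at $\tau$.

(b) If $\hat g(z)<\tau<\infty$, some trajectory of (4) from $\xi^0$ has $\varphi>0$ on $[0,\tau]$ and $\chi>0$ at $\tau$.

**Proof:** In case (a), let $\gamma^*=e^{-\tau}$. In case (b), choose $\gamma^*$ with $e^{-\tau}<\gamma^*<e^{-\hat g(z)}$. By (3), the number $\psi^*=\psi(z,\gamma^*)$ is nonnegative in case (a) and positive in case (b). Put
$$y^{(n)}=F^n(z,\gamma^*,c),\qquad a^{(n)}=\sum_{j<n}\ell(y^{(j)}),\qquad R_n=(a^{(n)},y^{(n)}),$$
and $R_{-1}=R_0$. Then $R_n\to(\psi^*,0)$. Moreover, $\Delta_n=\|R_{n+1}-R_{n-1}\|$ is $O(4^{-n})$, uniformly in $z$ and $\gamma^*$.

*Loading.* On $[0,\ln2]$, set
$$\gamma=(1-\beta)^2\gamma^*,\qquad y_i=((1-\beta)^2z,\ \gamma,\ c),\qquad a_i=-3d\beta.$$
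Since $\beta(0)=1$ and $\dot\beta(0)=-4$, this motion starts at $\xi^0$. Since $\|(1-\beta)^2z-w\|\le d\beta$, it has $L_i\ge d\beta\ge0$. At time $\ln2$, both registers are at rest at $R_0$, and $\gamma$ is at rest at $\gamma^*$, where it remains.

*Computing.* We perform rounds $n=0,1,2,\dots$ In round $n$, register $i=n\bmod2$ stays at $R_n$, so $H_i=0$. The other register goes from $R_{n-1}$ to $R_{n+1}$ in two straight moves, each from rest to rest and of duration $2^{-n-4}$.

The first move lowers $a_{1-i}$ monotonically by $\Delta_n$. During it, $\min(H_0,H_1)\ge0$. The second move goes from there to $R_{n+1}$. During it,
$$C_i=a^{(n+1)}-a_{1-i}-\|y_{1-i}-y^{(n+1)}\|$$
is a concave function of $r_{1-i}$ that is nonnegative at both ends of the segment. Hence $\min(H_i,C_i)\ge0$.

Each move has length at most $2\Delta_n$. It can therefore be made with acceleration $O(1)$ and speed $O(2^{-n})$. All rounds together end at time $\ln2+\frac14<1\le\tau$.

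*Case (a).* Perform all rounds. The registers converge to $(\psi^*,0)$ and their velocities converge to $0$. Keep them there until time $\tau$. On this last interval $H_0=H_1=0$, and at time $\tau$ we have $\chi\ge0$.

*Case (b).* Choose an even $n$ with $a^{(n)}>\|y^{(n)}\|$. Perform rounds $0,\dots,n-1$, after which $r_0=R_n$, and rest until time $\tau$. It remains to make the inequalities strict.

The second moves occupy finitely many disjoint compact intervals in $(\ln2,\tau)$. Choose a smooth function $\omega$ that vanishes on $[0,\ln2]$, is positive on the second moves of even rounds, and is negative on those of odd rounds. Scale it down so that
$$\delta_0(t)=t^2\qquad\text{and}\qquad\delta_1(t)=t^2+\omega(t)$$
both have positive derivative on $(0,\tau]$.

Replace $a_i$ by $a_i-\epsilon\delta_i$, with $\epsilon>0$. The initial state is unchanged. The functions $H_i$, $L_i$ and $C_i$ change by $\epsilon\dot\delta_i$, $\epsilon\delta_i$ and $\epsilon(\delta_{1-i}-\delta_i)$. At every $t>0$, the term of $\varphi$ used above therefore becomes positive, and at $t=0$ we have $\varphi=2d$. For small $\epsilon$ we also have $\chi>0$ at time $\tau$, and the state and input change by at most $1$.

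Before this perturbation, all states and inputs were bounded independently of $z$ and $\tau$. This gives $K$. ∎

## 5. Realization on Rectangles

System (4) has oblique constraints and a prescribed initial state. We now remove both features. Each affine function in the constraints is represented by its own state variable. These variables start too high, and the controller may always lower them. The waypoint forces it to lower them enough that they underestimate the functions they represent from then on.

**Proposition 4.** Let $\hat f,\hat g$ be as in Sec. 4, and let $\bar s$ be a positive integer. There is a linear instance with state $(z,s,\eta)$ whose start rectangle is the product of $[0,1]^d$, $[0,\bar s]$ and a unit cube, and on which
$$T_{\rm w}=s+1+\hat f(z),\qquad T_{\rm r}=s+1+\hat g(z).$$

**Proof:** *Step 1: a single disjunction.* Write $\varphi=\max_j\varphi_j$ and $\varphi_j=\min_l\varphi_{jl}$, with $\varphi_{jl}$ affine and $\varphi_1=\min(H_0,H_1)$. The norms in $\chi$ have negative signs, so $\chi=\min_l\chi_l$ with $\chi_l$ affine. Add to (4) integrators
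$$\dot m_j=v'_j,\qquad m_j(0)=\varphi_j(\xi^0)-d,$$
and consider the conditions
$$\varphi_{jl}(\xi)-m_j\ge0\ \text{ for all }j,l,\qquad\max_jm_j\ge0\qquad\text{on }[0,\tau], \tag{6}$$
$$\chi_l(\xi)\ge0\ \text{ for all }l,\qquad m_1\ge0\qquad\text{at time }\tau. \tag{7}$$
Condition (6) implies $\varphi\ge0$. Conversely, given a trajectory from Prop. 3, put
$$m_j(t)=\varphi_j(\xi(t))-\tfrac12\min\{\varphi(\xi(t)),\ \chi(\xi(\tau))+2d(\tau-t)\}.$$
The initial value is correct because $\tau\ge1$ and $\varphi(\xi^0)=2d$. Since $\varphi_1\ge\chi$, conditions (6) and (7) hold in case (a), and they hold strictly in case (b).

The functions $m_j$ are uniformly bounded and uniformly Lipschitz. Hence all the inputs $\bar v=(v,v')$ used here lie in one rational rectangle $\mathcal V$ containing $0$. We call these extended trajectories $\bar\xi=(\xi,m)$ the *reference trajectories*.

*Step 2: the system.* Let $\lambda(\bar\xi)$ be the vector of the following affine functions:

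- the functions $\varphi_{jl}-m_j$, with index set $I_X$;
- the functions $m_j$, with index set $I_O$;
- the functions $\chi_l$, whose indices together with the index of $m_1$ form $I_G$;
- all coordinates of $\bar\xi$ and their negatives.

Every linear function of $\bar\xi$ is a nonnegative combination of the last group. So there are rational matrices $M,D,B'$, with $M$ entrywise nonnegative, such that along all solutions
$$\tfrac{d}{dt}\lambda(\bar\xi)=M\lambda(\bar\xi)+Dz+B'\bar v.$$
Our system is
$$\dot z=0,\qquad\dot s=-u_0,\qquad\dot\eta=M\eta+Dz+B'\bar v-u', \tag{8}$$
with $u_0\in[0,1]$, $\bar v\in\mathcal V$ and $0\le u'\le\bar u\mathbf 1$. The integer $\bar u$ is chosen in Step 5.

*Step 3: the rectangles.* Let $\eta^0$ be the value of $\lambda$ at the initial state of Step 1. Then
$$\eta^0_i\ge1\ \ (i\in I_X),\qquad\max_{i\in I_O}\eta^0_i\ge1,\qquad\min_{i\in I_G}\eta^0_i<0. \tag{9}$$
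Since $M\ge0$, there is a positive integer $b_0$ such that $M\eta+Dz\ge-b_0\mathbf 1$ whenever $\eta\ge\eta^0-\frac12\mathbf 1$ and $z\in[0,1]^d$. Put $b=(\bar s+2)b_0$. Choose an integer $\bar\eta$ that exceeds $\|\eta^0\|+b+1$ and exceeds $\|\lambda(\bar\xi)\|+1$ on all reference trajectories.

Define $X$ by $z\in[-1,2]^d$, $s\in[-2,\bar s+1]$, $\eta_i\in[0,\bar\eta]$ for $i\in I_X$, and $\eta_i\in[-\bar\eta,\bar\eta]$ for the other $i$. Inside $X$, let
$$\begin{aligned}
S&=\{z\in[0,1]^d,\ 0\le s\le\bar s,\ b\mathbf 1\le\eta-\eta^0\le(b+1)\mathbf 1\},\\
W&=\{s\le-1,\ -\tfrac12\mathbf 1\le\eta-\eta^0\le0\},\\
G&=\{s\le-\tfrac12,\ \eta_i\ge0\text{ for all }i\in I_G\},\\
O&=\{\eta_i\le0\text{ for all }i\in I_O\}.
\end{aligned}$$
The coordinate $s$ separates $S$ from $W$ and $G$. By (9), $O$ misses $S$ and $W$, and $G$ misses $W$. The interiors of $G$ and $O$ are disjoint because $I_G$ and $I_O$ share an index. Also $S\subset\operatorname{int}X$. So this is a linear instance, and
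$$\operatorname{cl}(X\setminus O)=\{x\in X:\max_{i\in I_O}\eta_i\ge0\}.$$

*Step 4: lower bounds.* Suppose a trajectory from $(z,s,\eta)\in S$ satisfies $\Phi$ weakly in time $\tau$. Since $\dot s\ge-1$, we have $t_W\ge s+1$.

Start the system of Step 1 at time $t_W$ from its prescribed initial state, and drive it with the same input $\bar v$. The difference $E=\lambda(\bar\xi)-\eta$ satisfies
$$\dot E=ME+u',\qquad E(t_W)\ge0.$$
Since $e^{Mt}\ge0$ for $t\ge0$ and $u'\ge0$, it follows that $\lambda(\bar\xi)\ge\eta$ on $[t_W,\tau]$. Thus $\bar\xi$ satisfies (6) and (7) on this interval, and Prop. 2 gives $\tau-t_W\ge\hat f(z)$.

If the satisfaction is robust, then $\eta_i(\tau)>0$ for all $i\in I_G$. Hence $\chi>0$ at time $\tau$, and Prop. 2 gives $\tau-t_W>\hat g(z)$.

*Step 5: upper bounds.* Let $0\le\epsilon<\frac12$. From $(z,s,\eta)\in S$, move with constant velocity to $(z,-1-\epsilon,\eta^0-\epsilon\mathbf 1)$ in time $s+1+\epsilon$. Along this segment,
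$$-(b+2)\mathbf 1\le\dot\eta\le-b_0\mathbf 1.$$
The motion is produced by $u_0=1$, $\bar v=0$ and $u'=M\eta+Dz-\dot\eta$. This $u'$ is nonnegative and uniformly bounded, and we take $\bar u$ to be such a bound. By (9), the segment lies in $(\operatorname{int}X)\setminus O$. It ends in $W$, and in $\operatorname{int}W$ if $\epsilon>0$.

Next use $u_0=0$, $u'=0$ and the input of a reference trajectory. With time counted from the waypoint,
$$\eta(t)=\lambda(\bar\xi(t))-\epsilon e^{Mt}\mathbf 1.$$
If $\hat f(z)<\infty$, then case (a) with $\epsilon=0$ gives weak satisfaction in time $s+1+\hat f(z)$.

For any finite $\tau>\hat g(z)$, the strict inequalities of case (b) persist on $[0,\tau]$ for all small $\epsilon>0$. This gives robust satisfaction in time $s+1+\epsilon+\tau$. Taking infima completes the proof. ∎

The next proposition gives the matching restrictions. Its proof is a standard discretization argument.

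**Proposition 5.** In every instance, $0<T_{\rm w}\le T_{\rm r}$, the function $T_{\rm w}$ is lower semicomputable, and the function $T_{\rm r}$ is upper semicomputable.

**Proof:** Extend $h$ outside $X$ by composing it with the coordinatewise projection onto $X$. The extension is bounded, Lipschitz and semialgebraic. Fix a rational $T>0$. For $x_0\in S$, $\tau\in[0,T]$ and $u_1,\dots,u_n\in U$, define
$$x_i=x_{i-1}+\tfrac\tau n\,(h(x_{i-1})+Bu_i).$$
Suppose an input has mean $u_i$ on the $i$-th of $n$ equal subintervals of $[0,\tau]$. By Gronwall's inequality, on that subinterval its solution lies in the closed ball $\mathcal B_i$ of radius $K_T/n$ about $x_i$. Here $K_T$ is an integer computable from $T$ and the instance.

Let $E^{\rm r}_{T,n}$ be the set of $x_0\in S$ for which some choice with $\tau<T$ puts every $\mathcal B_i$ in $(\operatorname{int}X)\setminus O$, some $\mathcal B_i$ in $\operatorname{int}W$, and $\mathcal B_n$ in $\operatorname{int}G$. This set is semialgebraic and open in $S$. From each of its points, the piecewise constant input satisfies $\Phi$ robustly. Conversely, a trajectory of duration less than $T$ and clearance $2K_T/n$ starts in $E^{\rm r}_{T,n}$. Hence
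$$\{T_{\rm r}<T\}=\bigcup_nE^{\rm r}_{T,n}.$$

Define $E^{\rm w}_{T,n}$ similarly, with $\tau\le T$, requiring only that the balls meet $\operatorname{cl}(X\setminus O)$, $W$ and $G$. This set is compact and semialgebraic. Consider any sequence of solutions from $x_0$ with bounded durations whose constraint violations tend to zero. Along a subsequence, the durations and waypoint times converge, the solutions converge uniformly, and the inputs converge weak-$*$. Since $U$ is compact and convex, the limit is a weakly satisfying trajectory. It follows that finite values of $T_{\rm w}$ are attained and that
$$\{T_{\rm w}\le T\}=\bigcap_nE^{\rm w}_{T,n}.$$

By Tarski's theorem, we can enumerate the rational open boxes whose intersection with $S$ lies in some $E^{\rm r}_{T,n}$, and those that miss some $E^{\rm w}_{T,n}$. Both enumerations are uniform in $T$. Finally, $T_{\rm w}>0$ because $S\cap G=\emptyset$ and the speed is bounded. ∎

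**Theorem 1.** Let $d\ge1$ and $f,g:[0,1]^d\to(0,\infty]$. The following are equivalent.

1. $f\le g$, $f$ is lower semicomputable, and $g$ is upper semicomputable.
2. For some $N>d$ there is a linear instance with $S=[0,1]^N$ such that, for all $(z,s,\eta)\in[0,1]^d\times[0,1]\times[0,1]^{N-d-1}$,
$$T_{\rm w}(z,s,\eta)=s+f(z),\qquad T_{\rm r}(z,s,\eta)=s+g(z).$$
3. There is a multi-affine instance with the same property.

**Proof:** Assume 1. A positive lower semicontinuous function on a cube is bounded away from zero, so there is a positive integer $\bar s$ with $\bar sf\ge2$. Apply Prop. 4 to $\hat f=\bar sf-1$ and $\hat g=\bar sg-1$. The resulting times are $s+\bar sf(z)$ and $s+\bar sg(z)$.

Multiply the right-hand side of (8) by $\bar s$, and use $s/\bar s$ as the new coordinate $s$. Then translate $\eta$ so that $S=[0,1]^N$. The translation adds a constant to $\dot\eta$, which is absorbed by translating the range of $u'$. This proves 2.

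Clearly 2 implies 3. Statement 3 implies 1 by Prop. 5, restricted to $s=0$ and $\eta=0$. ∎

Some term like $s$ is unavoidable when $z$ is constant, since the remaining time decreases along an optimal trajectory. Call an instance *well posed* if $T_{\rm w}=T_{\rm r}$ on $S$, so that all conventions give the same optimal time. The case $f=g$ of Thm. 1 reads as follows.

**Corollary 1.** A function $f:[0,1]^d\to(0,\infty)$ is computable if and only if $s+f(z)$ is the optimal time of a well-posed linear instance on a start cube $[0,1]^N$.

With one more parameter, a single instance contains all pairs, computable or not.

**Corollary 2.** For each $d\ge1$ there is one linear instance, with $S=[0,1]^N$ and state $(p,z,s,\eta)$, that has the following property. For every lower semicontinuous $f$ and upper semicontinuous $g$ on $[0,1]^d$ with $1\le f\le g\le\infty$, there is a value $p\in[0,1]$ at which $T_{\rm w}=s+f(z)$ and $T_{\rm r}=s+g(z)$.

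**Proof:** List all assertions "$f\ge\rho$ on $Q$" and "$g\le\rho$ on $Q$", where $\rho\ge1$ is rational and $Q$ is a rational open box intersected with $[0,1]^d$. A finite binary word $\sigma$ selects finitely many assertions. Call it *consistent* if it does not select both "$f\ge\rho$ on $Q$" and "$g\le\rho'$ on $Q'$" with $\rho>\rho'$ and $Q\cap Q'\ne\emptyset$.

Choose a computable family of nonempty rational open intervals $I_\sigma\subset[0,1]$ such that $I_{\sigma0}$ and $I_{\sigma1}$ have disjoint closures inside $I_\sigma$. Given $(p,z)$, consider the assertions with $z\in Q$ that are selected by a consistent $\sigma$ with $p\in I_\sigma$. Let $f^*(p,z)$ be the supremum of $1$ and their lower bounds. Let $g^*(p,z)$ be the infimum of their upper bounds.

These functions are lower and upper semicomputable, respectively. The words with $p\in I_\sigma$ form a chain, so $1\le f^*\le g^*$. Apply Thm. 1 to this pair.

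Given $f$ and $g$, take the infinite word that selects exactly the true assertions. Its prefixes are consistent, and their intervals have a common point $p$. By semicontinuity, $f^*(p,\cdot)=f$ and $g^*(p,\cdot)=g$. ∎

**Remark 2.** Cor. 1 fails for linear systems if the waypoint and the obstacle are both removed. Parametrize a segment of initial states affinely by $z\in[0,1]$. Let $Z_t$ be the set of $z$ from which $\operatorname{int}G$ can be reached at time $t$ within $\operatorname{int}X$. This set is convex.

Suppose the robust time were $2-|2z-1|$. The times $t\in(1,2)$ for which $Z_t$ meets $[0,\frac12)$ would form an open dense subset of $(1,2)$, and so would those for which $Z_t$ meets $(\frac12,1]$. At a time common to both sets, convexity gives $\frac12\in Z_t$ with $t<2$, a contradiction.

## 6. Refinement

A refinement procedure produces larger and larger unions of rectangles from which the deadline can be met. By Prop. 5, there is an algorithm whose rectangles exhaust $\mathbb X_0^{\rm r}(T)$ in the limit, for any rational $T$. We now describe the possible limits and show that there is no general stopping rule.

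**Corollary 3.** Let $P\subseteq Z\subseteq[0,1]^d$, with $P$ effectively open and $Z$ effectively closed. There is a linear instance with $S=[0,1]^N$ such that, for every deadline $T>2$,
$$\mathbb X_0^{\rm r}(T)=P\times[0,1]^{N-d},\qquad\mathbb X_0^{\rm w}(T)=Z\times[0,1]^{N-d}.$$

**Proof:** In Thm. 1, take $f=1$ on $Z$ and $g=1$ on $P$, with the value $\infty$ elsewhere. ∎

**Corollary 4.** There are one linear system, fixed rectangles $X,W,G,O$, and a computable sequence of start rectangles $S_n$, with the following properties.

(a) No algorithm that halts for every $n$ distinguishes these two cases:

- every state of $S_n$ can satisfy $\Phi$ robustly in time less than $3$;
- no state of $S_n$ can satisfy $\Phi$, even weakly and without a deadline.

(b) There is no computable sequence of positive rationals $\epsilon_n$ such that, whenever the first case holds, the center of $S_n$ can satisfy $\Phi$ in time less than $3$ with clearance $\epsilon_n$.

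**Proof:** Let $\mathcal A_0,\mathcal A_1$ be inseparable computably enumerable sets, and let $J_n=(4^{-n-1},4^{-n})$. Apply Cor. 3 with $d=1$ and
$$P=\bigcup_{n\in\mathcal A_1}J_n,\qquad Z=[0,1]\setminus\bigcup_{n\in\mathcal A_0}J_n.$$
Put $S_n=[\frac12 4^{-n},\frac34 4^{-n}]\times[0,1]^{N-1}$. The first case holds for $n\in\mathcal A_1$ and the second for $n\in\mathcal A_0$. This proves (a).

For (b), suppose such a sequence exists. Choose $m\ge2K_3/\epsilon_n$, and decide whether the center of $S_n$ lies in the set $E^{\rm r}_{3,m}$ from the proof of Prop. 5. The answer is yes in the first case and no in the second, contrary to (a). ∎

Under every convention, the winning fraction of $S_n$ is $1$ in the first case and $0$ in the second. It therefore cannot be computed with error less than $\frac12$.

Moreover, consider any sound procedure that always terminates and returns a finite list of rectangles. It must return the empty list for some $S_n$ all of whose states win robustly. This holds whatever partitions and controllers the procedure uses.

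We can also determine the exact degree of undecidability for a single initial state.

**Corollary 5.** For a fixed instance and rational deadline $T$, the conditions
$$T_{\rm r}(x_0)<T,\qquad T_{\rm w}(x_0)\le T,\qquad T_{\rm w}(x_0)<T$$
on rational $x_0\in S$ belong to $\Sigma^0_1$, $\Pi^0_1$ and $\Sigma^0_2$, respectively. Each is complete for its class for a suitable linear instance and deadline.

**Proof:** Membership follows from Prop. 5, since $T_{\rm w}<T$ means that $T_{\rm w}\le T'$ for some rational $T'<T$.

For hardness, use the points $x_0=(\frac12 4^{-n},0,0)$. The first two claims follow from the construction in Cor. 4 with $T=3$. Take one of $\mathcal A_1,\mathcal A_0$ to be the halting set and the other to be empty.

For the third, let $k_n\in\mathbb N\cup\{\infty\}$ be the size of the $n$-th computably enumerable set. Put $f=2-2^{-k_n}$ on $J_n$, $f=1$ elsewhere, and $g=\infty$. Then $f$ is lower semicomputable. In the instance given by Thm. 1, $T_{\rm w}(x_0)<2$ holds exactly when $k_n$ is finite. ∎

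## 7. Case Study

We give three linear instances, each with $d=1$ and $S=[0,1]^N$.

In the first, $f=g$ is one plus the Takagi function,
$$f(z)=1+\sum_{n\ge0}2^{-n}\operatorname{dist}(2^nz,\mathbb Z).$$
By Cor. 1, the instance is well posed. Its optimal time is finite and continuous on $S$, but it is differentiable at no point of $S$.

In the second, $Z$ is the Smith–Volterra–Cantor set, which is effectively closed, nowhere dense and of measure $\frac12$, and $P$ is empty. By Cor. 3, half the volume of $S$ meets the deadline $3$ weakly. This set contains no rectangle. Every sound method that returns a union of rectangles therefore returns the empty set, however fine its partition is.

In the third, let $\varrho=\sum_{n\in\mathcal K}4^{-n-1}$, where $\mathcal K$ is the halting set. Take $P=[0,\varrho)$ and $Z=[0,1]$. The states that meet the deadline $3$ robustly form the single box $[0,\varrho)\times[0,1]^{N-1}$, whose volume $\varrho$ is not computable. Inner approximations can converge to this volume, but never with a computable error bound that tends to zero.

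## 8. Conclusion

For one co-safe formula over four rectangles, we characterized the weak and robust optimal times of rational multi-affine systems, up to auxiliary state variables and a countdown coordinate. The only restrictions are positivity, order and semicomputability, and linear systems already realize every admissible pair. A deadline and a robust semantics therefore do not make the largest set of admissible initial states approximable by a terminating algorithm.

The systems we construct have large dimension and contain constant state variables. The results do not cover planar systems, such as the example of Aydin Gol and Belta (2012), and they do not affect methods that work with a prescribed margin. The smallest dimension in which Cor. 4 holds remains open.
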